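\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{Fixed-Confidence Best Arm Identification with an Unknown Prior:
Four Arms Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider selecting the best of $n$ Bernoulli or Normal arms whose means
are independent draws from a prior. When the prior is known, an average
error of at most $\delta$ can be guaranteed with a finite mean number of
observations. We ask whether a rule can give this guarantee without being
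told the prior. With two or three arms it cannot, even if the prior is
known to be Gaussian or Beta. With four or more it can: a vector at a time
rule that calibrates itself on the losing arms has error at most $\delta$
under every log-concave prior. For Normal arms its cost, as $\delta\to0$,
is within an absolute constant of that of the best rule that knows the
prior. For Normal arms and a prior known up to location and scale, we find
the exact asymptotic minimax price of not knowing these two parameters. For
Gaussian priors it is the factor
$\Gamma(\frac{n-1}{2})\Gamma(\frac{n-3}{2})/\Gamma(\frac{n-2}{2})^2$,
which is $\pi/2$ for four arms. Some assumption on the prior is needed:
without one, the critical confidence is $1/3$ for every $n\ge3$.
\end{abstract}

\section{Introduction and Formulation}\label{sec:intro}

Let $\mu_1,\dots,\mu_n$ be independent with a continuous distribution $F$,
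the prior. Given these values, arm $i$ yields independent observations with
mean $\mu_i$. The arms are either all Bernoulli or all Normal with a known
variance, which we scale to $1$. A rule, possibly randomized, samples the
arms adaptively, stops after $N$ observations and recommends an arm $J$.
Let $C$ be the event that it stops and that $J$ has the largest mean. We
write $\Prob_\mu$ for probability given the means and $\Prob_F$ for its
average over the prior. A rule is \emph{$\delta$-correct for $F$} if
$\Prob_F(C)\ge1-\delta$, and $T_F(\delta)$ is the infimum of $\E_F[N]$ over
such rules. Let $\Delta_k=\Delta_k(\mu)$ be the difference between the
largest and the $k$th largest mean. When $F$ has a density $f$, put
\[
L_F=n(n-1)\int f(x)^2F(x)^{n-2}\,dx,
\]
which is the density of $\Delta_2$ at zero.

Azizi, Ross and Zhang \cite{arz} studied in this model the classical vector
at a time (VT) rule \cite{bks}. It observes the surviving arms once per
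round and drops those that trail by a critical value, which they compute
from $F$. A clinical trial or an advertising test seldom comes with a known
$F$. For that situation they suggest, for Bernoulli arms, calibrating to
the uniform prior and asking for more accuracy than is wanted. This carries
no guarantee, and it raises the question of this paper. \emph{The arms are
themselves a sample from $F$. Can a rule learn enough from them, within one
run, to be $\delta$-correct for a whole class of priors while keeping
$\E[N]$ finite? If so, at what price?}

The problem with a known prior has since been studied closely. For Gaussian
priors, Jang, Komiyama and Yamazaki \cite{jky} proved a lower bound of
order $L_F^2/\delta$ and matched it up to a logarithm, which Huang, Hou and
Tan \cite{hht} removed. Russo and Pacchiano \cite{rp} found the order of
$T_F(\delta)$ for more general priors and rewards. All of these algorithms
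take the prior, or a bound on its mass near ties, as an input. Rules with
error at most $\delta$ at every $\mu$, such as \cite{emm,gk}, need no
prior, but their mean cost under it is infinite \cite{jky,rp}. We know of
no earlier rule that avoids both drawbacks.

In Section~\ref{sec:ties} we show that no such rule exists for $n\le3$, nor
for any $n$ if the prior is unrestricted. In Section~\ref{sec:svt} we
define and analyze a self-calibrating VT rule for $n\ge4$, and in
Section~\ref{sec:lc} we prove that it is $\delta$-correct for all
log-concave priors. Section~\ref{sec:normal} gives the exact price for
Normal arms when the location and scale of the prior are unknown, and
Section~\ref{sec:num} evaluates it. Throughout, $K$ denotes a finite
constant that may change from line to line, and $\|\cdot\|$ is the maximum
norm.

\section{Ties, Bernoulli and Normal Cases}\label{sec:ties}

Let $G$ be a prior whose density is bounded away from zero on a compact
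interval $I$, contained in $(0,1)$ if the arms are Bernoulli. In this
section we fix a rule with $\E_G[N]<\infty$.

For $a,b\in I$, the likelihood ratio of mean $b$ to mean $a$ for one
observation has second moment at most $e^{K(a-b)^2}$ under $a$. Indeed,
this moment is $e^{(a-b)^2}$ for Normal arms and $1+(a-b)^2/(a(1-a))$ for
Bernoulli arms. Let $\mu,\mu'\in I^n$, and let the event $A$ be determined
by the randomization and the first $t$ observations. Successive
conditioning and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\Prob_{\mu'}(A)^2\le \Prob_\mu(A)\,e^{Kt\|\mu-\mu'\|^2},\qquad
|\Prob_{\mu'}(A)-\Prob_\mu(A)|^2\le e^{Kt\|\mu-\mu'\|^2}-1 .
\end{equation}
Taking $A=\{N\le t,\,J=i\}\cup\{N>t\}$ yields
\begin{equation}\label{eq:close}
\Prob_\mu(J=i)\le\Prob_{\mu'}(J=i)+\Prob_{\mu'}(N>t)
+\big(e^{Kt\|\mu-\mu'\|^2}-1\big)^{1/2}.
\end{equation}
A finite mean forces the rule to give up on ties of two or three arms.

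\begin{lemma}\label{lem:stop}
Let $S$ be a set of $k\in\{2,3\}$ arms. For almost every
$(x,y)\in I\times I^{n-k}$, the rule stops with probability one when the
arms in $S$ all have mean $x$ and the other arms have means $y$.
\end{lemma}
\begin{proof}
Take $S=\{1,\dots,k\}$, and let $\beta(x,y)$ be the probability of never
stopping. Let $I'$ be a compact interval in the interior of $I$. For large
$t$, the vector $\mu=(x,x+z_2,\dots,x+z_k,y)$ lies in $I^n$ whenever
$x\in I'$ and $0\le z_i\le t^{-1/2}$. By \eqref{eq:cs} it satisfies
$\Prob_\mu(N>t)\ge e^{-K}\beta(x,y)^2$. Hence, for some $c>0$,
\[
\Prob_G(N>t)\ge c\,t^{-(k-1)/2}\int_{I'\times I^{n-k}}\beta^2\,dx\,dy .
\]
The left side is summable in $t$, and $t^{-(k-1)/2}$ is not. So the
integral is zero.
\end{proof}

\begin{prop}\label{prop:no}
Suppose $\E_G[N]<\infty$.
\begin{enumerate}
\item[(a)] Let $n\in\{2,3\}$. For almost every $x\in I$, every sequence of
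continuous priors $F_j$ that converges weakly to the point mass at $x$ has
$\limsup_j\Prob_{F_j}(C)\le1/n$.
\item[(b)] Let $n\ge3$. For every $\eta>0$ there is a prior $F$ with a
piecewise constant density such that $\Prob_F(C)\le1/3+\eta$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Take $x$ in the interior of $I$ such that the rule stops almost surely
at $\mu'=(x,\dots,x)$. Apply \eqref{eq:close} with $i$ the best arm of
$\mu$. Under $F_j$ this arm is uniformly distributed, so the first term on
the right has mean $1/n$. Also $\mu\to\mu'$ in probability. Let
$j\to\infty$ and then $t\to\infty$.

(b) By (a) we may assume $n\ge4$. We construct intervals
$I=I_1\supset I_2\supset\cdots$. Given $I_j$, let $F_j$ be uniform on its
left half. By Fubini's theorem there is an $x_j$, interior to its right
half, for which the conclusion of Lemma~\ref{lem:stop} holds for all
triples $S$ and almost all $y$.

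Let $\mu'$ equal $x_j$ on a triple $S$, and let each of its other
coordinates be drawn independently from one of $F_1,\dots,F_j$. There are
finitely many such schemes, so some $t_j$ gives
$\E[\Prob_{\mu'}(N>t_j)]\le\eta/3$ for all of them. Let $I_{j+1}$ be an
interval around $x_j$, inside the right half of $I_j$, so short that
$(e^{Kt_j|I_{j+1}|^2}-1)^{1/2}\le\eta/3$.

Now let $F=(F_1+\dots+F_M)/M$ with $M\ge3n^2/\eta$. Generate each mean by
drawing a uniform label $j$ and then sampling from $F_j$. Except with
probability at most $\eta/3$ the labels are distinct, and we condition on
this. Let $S$ be the arms with the three largest labels, and let $j$ be the
fourth largest label. The means in $S$ lie in $I_{j+1}$ and exceed all the
others. Given $S$ and the labels and means outside $S$, the best arm is
uniform on $S$. Apply \eqref{eq:close} to the best arm, with $t=t_j$ and
with $\mu'$ obtained by replacing the means in $S$ by $x_j$. The three
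terms on the right have means at most $1/3$, $\eta/3$ and $\eta/3$.
\end{proof}

In particular, a rule with finite mean cost under the uniform prior does
essentially no better than $1/3$ under some other prior, however high the
accuracy for which it was calibrated.

\begin{remark}
The proof of Lemma~\ref{lem:stop} fails for four tied arms because
$\sum_tt^{-3/2}<\infty$. The same series separates recurrent from transient
random walks, a distinction that Brown \cite{brown} showed to underlie
Stein's phenomenon \cite{stein}. Shrinking Normal means toward their
average also begins to pay at four means.
\end{remark}

\section{Self-Calibrating VT Rule}\label{sec:svt}

From now on $n\ge4$. The rule first estimates how spread out the means are.
It then lets the two leading arms play a game that does not try to resolve
differences much smaller than a fraction $\la$ of that spread. Estimating a
scale in a first stage goes back to Stein \cite{stein45}. Screening in
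doubling phases, followed by fresh observations, is used with a known prior
in \cite{hht}.

A \emph{spread} is a symmetric function $D$ on $\R^n$ such that
$D\ge\Delta_4$ and $|D(\mu)-D(\mu')|\le\ell\|\mu-\mu'\|$ for some
$\ell\ge2$. The basic example is $D=\Delta_4$, with $\ell=2$.

A \emph{duel} is a family of two-arm rules indexed by $\eps>0$, together
with continuous functions $g_e,g_c$ on $(0,\infty)$ satisfying
$0\le g_e(\theta),g_c(\theta)\le K(1+\theta)^{-7/4}$. We require that, when
the two means differ by $\Delta>0$, the error probability is at most
$g_e(\Delta/\eps)$ and the mean number of observations is at most
$2+\eps^{-2}g_c(\Delta/\eps)$. We write $\bar g=\int_0^\infty g$. The VT
rule with a growing critical value is a duel, as we prove in the appendix.

\begin{lemma}\label{lem:duel}
Observe two arms once per round. Stop at the first round $t$ at which their
totals differ by at least $\eps^{-1/7}t^{3/7}$ or $t\ge\eps^{-2}$, and
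choose the leader. For Bernoulli and for Normal arms this is a duel with
$g_e(\theta)=g_c(\theta)=K(1+\theta)^{-7/4}$, where $K$ is absolute.
\end{lemma}

The self-calibrating VT rule (SVT) is given in Algorithm~\ref{alg:svt}.

\begin{algorithm}[ht]
\caption{Self-calibrating vector at a time (SVT)}\label{alg:svt}
\begin{algorithmic}
\STATE \textbf{Input}: a spread $D$, a duel, and $0<\la\le(4\ell)^{-3}$.
\STATE Set $\gamma=\la^{1/3}$ and $W=\max\{\gamma^2D,\gamma\Delta_3\}$.
\FOR{$j=0,1,2,\dots$}
\STATE - Take $m_j=\lceil2\cdot4^j\log(2n8^j/\la^2)\rceil$ new observations
from each arm. Let $\hat\mu$ be their averages.
\STATE - If $2^{-j}\le W(\hat\mu)$, leave the loop.
\ENDFOR
\STATE Keep the two arms with the largest $\hat\mu_i$.
\STATE Run their duel on new observations with $\eps=\la D(\hat\mu)$, and
return the winner.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of SVT}

We begin with fixed means. Let $Y=(D/\Delta_3)^{7/4}\ge1$ and
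$g^\la(\theta)=\sup_{|u-1|\le\ell\gamma}g(u\theta)$.

\begin{lemma}\label{lem:fixed}
If the means are distinct, then
\begin{align}
\Prob_\mu(C^c)&\le g_e^\la\Big(\frac{\Delta_2}{\la D}\Big)+K\la^{7/6}Y,
\label{eq:err}\\
\E_\mu[N]&\le\frac{(1+\ell\gamma)^2}{\la^2D^2}\,
g_c^\la\Big(\frac{\Delta_2}{\la D}\Big)
+\frac{KY}{\la^{5/6}D^2}
+K_n\Big(1+\frac{Y}{\la^{11/12}D^{9/4}}\Big)\log\frac1\la .
\label{eq:cost}
\end{align}
Here $K$ depends only on the duel, and $K_n$ only on the duel and $n$.
\end{lemma}
\begin{proof}
Call phase $j$ \emph{accurate} if $\|\hat\mu-\mu\|\le2^{-j}$. By the Normal
tail bound or Hoeffding's inequality, phase $j$ is reached and inaccurate
with probability at most $\la^28^{-j}$.

\emph{Cost of the loop.} The function $W$ has Lipschitz constant at most
$1/4$. Let $j_0$ be the least $j\ge0$ with $2^{-j}\le W(\mu)/2$. An
accurate phase $j\ge j_0$ ends the loop. So the loop ends almost surely,
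and its mean cost is at most
\[
n\sum_{j\le j_0}m_j+n\sum_{j>j_0}m_j\la^28^{1-j}
\le K_n(j_0+1)4^{j_0}\log\frac1\la
\le K_n(1+W^{-9/4})\log\frac1\la .
\]
Moreover
$W^{-9/4}\le(\gamma^2D)^{-1/2}(\gamma\Delta_3)^{-7/4}
=\la^{-11/12}D^{-9/4}Y$.

\emph{An inaccurate last phase.} This has probability at most
$2\la^2\le2\la^{7/6}Y$. Since $W\le\gamma D$, ending at phase $j$ implies
$\eps\ge\la2^{-j}$. So this case adds at most
$2+K\sum_j\la^28^{-j}\la^{-2}4^j\le K$ to the mean cost of the duel.

\emph{An accurate last phase.} Let $j$ be this phase and $w=2^{-j}$. Then
$w\le\gamma D(\hat\mu)$, so $u=D/D(\hat\mu)$ satisfies
$|u-1|\le\ell\gamma\le1/4$, and $\eps=\la D/u$. There are three cases.

If the two best arms are kept, the argument of $g_e$ and $g_c$ is
$u\Delta_2/(\la D)$. This gives the first terms of \eqref{eq:err} and
\eqref{eq:cost}.

If the best arm is kept but the second best is not, the argument is at
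least $3\Delta_3/(4\la D)$. Both functions are then at most $K\la^{7/4}Y$.

If the best arm is dropped, two other arms have estimates at least as large
as its own. Hence $\Delta_3\le2w$ and $\Delta_3(\hat\mu)\le2w$. As
$2\gamma<1$, the loop must have ended because $w\le\gamma^2D(\hat\mu)$.
Thus $\Delta_3\le3\gamma^2D$, that is, $1\le3^{7/4}\la^{7/6}Y$.

In the last two cases, therefore, both the conditional error probability
and the value of $g_c$ are at most $K\la^{7/6}Y$. This gives the second
terms.
\end{proof}

To average these bounds, suppose that $f$ is bounded. A union bound over
the leading arms gives $\Prob_F(\Delta_3\le x)\le Kx^2$ and
$\Prob_F(\Delta_3\le x,\Delta_4\le y)\le Kx^2y$, with $K$ depending on $F$
and $n$. Summing over dyadic $x\le y\le1$ shows that
\begin{equation}\label{eq:mom}
\E_F[\Delta_3^{-a}\Delta_4^{-b}]<\infty
\qquad\text{if } 0\le a<2,\quad b\ge0,\quad a+b<3 .
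\end{equation}
As $D\ge\Delta_4$, the variables $D^{-2}$, $YD^{-2}$ and $YD^{-9/4}$ are
integrable. Hence \emph{SVT has a finite mean cost under every prior with a
bounded density.}

\begin{remark}\label{rem:third}
The value $1/3$ in Proposition~\ref{prop:no}(b) is sharp. For $n=3$, guess.
For $n\ge4$, run the loop with $D=\Delta_4$ and choose at random among the
three largest $\hat\mu_i$. After an accurate last phase
$\Delta_4(\hat\mu)\ge w/\gamma>2w$, so the best arm is one of the three.
Thus $\Prob_F(C)\ge(1-2\la^2)/3$ for every continuous $F$, and the mean
cost is finite for every bounded density.
\end{remark}

Call $F$ \emph{regular} if it has a bounded, almost everywhere continuous
density and all its moments are finite. Let $\sigma$ be the measure
$n(n-1)\,dx\,dy$ on the set of ties $(x,x,y)$ with $y\in\R^{n-2}$ and
$\max_iy_i<x$. Put $p_F(\mu)=\prod_if(\mu_i)$ and $d\nu_F=p_F\,d\sigma$.
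The total mass of $\nu_F$ is $L_F$.

\begin{prop}\label{prop:asym}
For a regular prior, the integrals $\int D^{\pm1}d\nu_F$ are finite and SVT
satisfies
\[
\limsup_{\la\to0}\frac{\Prob_F(C^c)}{\la}\le\bar g_e\int D\,d\nu_F,
\qquad
\limsup_{\la\to0}\la\,\E_F[N]\le\bar g_c\int\frac{d\nu_F}{D}.
\]
These inequalities also hold with $\Prob_F(C^c)$ and $\E_F[N]$ replaced by
the prior means of the right sides of \eqref{eq:err} and \eqref{eq:cost}.
\end{prop}
\begin{proof}
By \eqref{eq:mom} and H\"older's inequality, $\E_F[Y]<\infty$. So only the
first terms of \eqref{eq:err} and \eqref{eq:cost} contribute to the limits.
It suffices to show, for $g\in\{g_e,g_c\}$ and $k\in\{0,2\}$, that
\begin{equation}\label{eq:local}
\la^{-1}\E_F\Big[D^{-k}g^\la\Big(\frac{\Delta_2}{\la D}\Big)\Big]
\longrightarrow\bar g\int D^{1-k}\,d\nu_F<\infty .
\end{equation}
By symmetry we may take $\mu=(x+z,x,y)$ with $z>0$ and integrate against
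$f(x+z)f(x)\prod_if(y_i)\,dz\,d\sigma$. Let $D_0=D(x,x,y)$, so that
$|D-D_0|\le\ell z$.

Where $z>D_0/(2\ell)$ we have $D\le3\ell z$. This region contributes at
most $K\la^{3/4}\E_F[D^{-k}]$, which tends to $0$.

Elsewhere $D_0/2\le D\le3D_0/2$. Substitute $z=\la D_0\theta$. The
integrand converges almost everywhere to
$D_0^{1-k}g(\theta)f(x)^2\prod_if(y_i)$, and it is bounded by
\[
K D_0^{1-k}(1+\theta)^{-7/4}f(x)\prod_if(y_i).
\]
For $k=0$ this bound is integrable because $F$ has a mean. For $k=2$, note
that $D_0$ is at least the gap $\Delta_3$ of the $n-1\ge3$ values $(x,y)$.
For independent draws from $F$ that gap is below $t$ with probability at
most $Kt^2$, so its reciprocal is integrable. Dominated convergence gives
\eqref{eq:local}.
\end{proof}

\section{SVT Rule, Log-Concave Case}\label{sec:lc}

Call a prior \emph{log-concave} if its density is. The class contains all
Gaussian and uniform priors, and all Beta priors with both parameters at
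least $1$. Such a prior is regular. The function $q=f\circ F^{-1}$ is
concave on $(0,1)$, since its derivative is $(\log f)'\circ F^{-1}$.
Consequently $q(u)/u$ is nonincreasing, so $\log F$ is concave as well.

We need two estimates whose constants depend on neither $F$ nor $n$. The
first uses the comparison with exponential spacings that is familiar from
reliability theory \cite{bp}.

\begin{lemma}\label{lem:ratio}
If $F$ is continuous and $\log F$ is concave, then for all $x>0$,
\[
\Prob_F(\Delta_2\le x\Delta_4)\le6x,\qquad
\Prob_F(\Delta_3\le x\Delta_4)\le9x^2 .
\]
\end{lemma}
\begin{proof}
The function $\psi(u)=F^{-1}(e^u)$ is convex and increasing on $u<0$. The
ordered means are $\psi(u_1)>\dots>\psi(u_n)$, where the $-u_k$ are the
order statistics of $n$ standard exponentials. Hence
$u_k-u_{k+1}=\xi_k/(n-k)$ with independent standard exponentials $\xi_k$.
By convexity and $(n-3)/(n-1)\ge1/3$, for $k=2,3$,
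\[
\frac{\Delta_k}{\Delta_4}\ge\frac{u_1-u_k}{u_1-u_4}
\ge\frac13\cdot\frac{\xi_1+\dots+\xi_{k-1}}{\xi_1+\xi_2+\xi_3}.
\]
The last fraction is Beta$(1,2)$ for $k=2$ and Beta$(2,1)$ for $k=3$.
\end{proof}

\begin{lemma}\label{lem:inv}
If $F$ is log-concave, then $\int\Delta_4^{-1}\,d\nu_F\le13L_F^2$.
\end{lemma}
\begin{proof}
Let $U_1>U_2>U_3$ be the three largest of $n-1$ independent uniform $(0,1)$
variables. From the definition of $\nu_F$,
\[
L_F=n\,\E[q(U_1)],\qquad
\int\frac{d\nu_F}{\Delta_4}
=n\,\E\Bigg[\frac{q(U_1)}{\int_{U_3}^{U_1}du/q(u)}\Bigg].
\]
Fix $w\in(0,1)$. Concavity gives $q(u)\ge q(w)\min\{u/w,(1-u)/(1-w)\}$.
Integrating against $n(n-1)u^{n-2}$ gives
$L_F\ge q(w)(1-w^{n-1})/(1-w)$, so
\[
\frac{q(w)}{L_F}\le1-w+\frac{w^{n-1}}{1+w+\dots+w^{n-2}}
\le1-w+\frac1{n-1}.
\]
Put $X=1-U_3$. It is Beta$(3,n-3)$, so $\E[X]=3/n$ and $\E[1/X]=(n-1)/2$.
The ratio $(U_1-U_3)/X$ is Beta$(2,1)$ and independent of $X$, and its
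reciprocal has mean $2$. Therefore
\[
\int\frac{d\nu_F}{\Delta_4}
\le nL_F^2\,\E\Bigg[\frac{(X+\frac1{n-1})^2}{U_1-U_3}\Bigg]
=\Big(6+\frac{5n}{n-1}\Big)L_F^2\le13L_F^2 .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lc}
There are absolute constants $c_0,K_0>0$ with the following property. Let
$n\ge4$ and $0<\delta<1$, and let the arms be Bernoulli or Normal. Run SVT
with $D=\Delta_4$, the duel of Lemma~\ref{lem:duel} and $\la=c_0\delta$.
This rule is $\delta$-correct for every continuous $F$ with $\log F$
concave. For every log-concave prior its mean cost is finite, and
\[
\limsup_{\delta\to0}\delta\,\E_F[N]\le K_0L_F^2 .
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:ratio}, $\E_F[Y]\le K$, and $\Delta_2/\Delta_4$ is
stochastically at least as large as a uniform $(0,1/6)$ variable. Also
$g_e^\la(\theta)\le K(1+\theta)^{-7/4}$, which is decreasing and
integrable. So \eqref{eq:err} gives $\Prob_F(C^c)\le K_1\la$ with $K_1$
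absolute. Take $c_0=\min\{1/K_1,8^{-3}\}$. Finiteness was shown after
\eqref{eq:mom}. The last claim, with $K_0=13\bar g_c/c_0$, follows from
Proposition~\ref{prop:asym} and Lemma~\ref{lem:inv}.
\end{proof}

Together with Proposition~\ref{prop:no}(a) this answers our first question.

\begin{corr}
Let $0<\delta<1/2$. Let $\mathcal F$ be the log-concave priors, or the
Gaussian priors (for Normal arms), or the Beta priors with both parameters
at least $1$. A rule that is $\delta$-correct for all of $\mathcal F$ and
has finite mean cost under some member of $\mathcal F$ exists if and only
if $n\ge4$. In that case one such rule has finite mean cost under every
member.
\end{corr}

\section{The Normal Case}\label{sec:normal}

We now take the arms to be Normal and compare with $T_F(\delta)$, the cost
when the prior is known.

\subsection{Preliminaries}

Let $Z_t=\theta t/2+B_t$, with $B$ a standard Brownian motion. A
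\emph{test} consists of a stopping time $\tau$ and a guess of the sign of
$\theta$, with randomization allowed. Its risk $r(\theta)$ is
$\E_\theta[\tau]$ plus the probability of not guessing correctly. Define
\[
V(A)=\inf_{\text{tests}}\frac12\int_{-A}^Ar(\theta)\,d\theta,\qquad
V=\sup_{A>0}V(A),\qquad\kappa=V^2/4 .
\]
This is a flat prior version of the sign problem studied by Bather
\cite{bather}. Bickel and Yahav \cite{by} used such a Brownian problem to
find the first-order Bayes risk of sequential tests of one parameter. The
value of $\kappa$ will cancel from our main result, and we need only the
following, which is proved in the appendix.

\begin{lemma}\label{lem:opt}
We have $0<\kappa<\infty$. For every $\eta>0$ there is a duel for Normal
arms with $\bar g_e\bar g_c\le\kappa+\eta$.
\end{lemma}

The reduction of a near tie to a sign problem also appears in
\cite{hht,hht2}. In the next lemma the error and the cost are averaged
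against \emph{different} weights, which lets us treat an unknown prior.

\begin{lemma}\label{lem:lower}
Let $u,v\ge0$ be symmetric integrable functions on $\R^n$, continuous at
$\sigma$-almost every point. For any rules indexed by $\delta$ such that
$\int\Prob_\mu(C^c)u(\mu)\,d\mu\le\delta$,
\[
\liminf_{\delta\to0}\ \delta\int\E_\mu[N]\,v(\mu)\,d\mu
\ge\kappa\Big(\int\sqrt{uv}\,d\sigma\Big)^2 .
\]
\end{lemma}
\begin{proof}
Split $\R^n$ into $n(n-1)/2$ regions according to the pair $i<j$ of arms
with the two largest means. In one region write $\mu_i=x+\theta/2$ and
$\mu_j=x-\theta/2$, and let $y$ be the other means. The Jacobian is $1$,
and the region is $|\theta|<2(x-\max_ky_k)$.

For fixed $(x,y)$ a rule defines a test. Answer each request for arm $i$
with $x$ plus the next unit increment of $Z$, and each request for arm $j$
with $x$ minus it. Simulate the other arms by randomization. Guess that
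$\theta>0$ exactly when $J=i$. On the region, this test has $\tau\le N$ and
is correct whenever the rule is.

Fix $a,A>0$ and a tie $(x,x,y)$ at which $u$ and $v$ are continuous, with
positive values $u_0$ and $v_0$. Put $\eps=a\delta\sqrt{v_0/u_0}$. As
$\delta\to0$, the integral over $\theta$ in the region satisfies
\begin{align*}
\int\big(\delta^{-1}u\,\Prob_\mu(C^c)+a^2\delta\,v\,\E_\mu[N]\big)d\theta
&\ge(1-o(1))\frac{u_0}{\delta}\int_{-A\eps}^{A\eps}
\big(\Prob_\mu(C^c)+\eps^2\E_\mu[N]\big)d\theta\\
&\ge(1-o(1))\,2aV(A)\sqrt{u_0v_0}.
\end{align*}
The second step uses that $\eps Z_{t/\eps^2}$ has the law of $Z$ with
parameter $\theta/\eps$. Integrate over $(x,y)$ by Fatou's lemma, add up
the regions and let $A\to\infty$. This gives
\[
1+a^2\liminf_{\delta\to0}\delta\int\E_\mu[N]\,v\,d\mu
\ge aV\int\sqrt{uv}\,d\sigma .
\]
Optimizing over $a$ proves the lemma.
\end{proof}

We can now identify the benchmark, an $n$-arm analogue of the result of
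\cite{by}.

\begin{lemma}\label{lem:oracle}
If $F$ is regular, then $\delta\,T_F(\delta)\to\kappa L_F^2$ as
$\delta\to0$.
\end{lemma}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $u=v=p_F$. For the upper
bound, fix a spread $D$ and $\eta>0$. Run SVT with a duel from
Lemma~\ref{lem:opt} and $\la=\delta/a$, where $a$ is slightly larger than
$\bar g_e\int D\,d\nu_F$. By Proposition~\ref{prop:asym} this rule is
$\delta$-correct for small $\delta$, and the duel and $a$ can be chosen so
that
\begin{equation}\label{eq:product}
\limsup_{\delta\to0}\delta\,\E_F[N]
\le(\kappa+\eta)\int D\,d\nu_F\int\frac{d\nu_F}{D}.
\end{equation}
Take $D=\max\{b,\Delta_4\}$. As $b\to\infty$, the product of the two
integrals tends to $L_F^2$ by dominated convergence.
\end{proof}

\begin{corr}
For Normal arms, every $n\ge4$ and every log-concave prior, the rule of
Proposition~\ref{prop:lc} satisfies
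$\limsup_{\delta\to0}\E_F[N]/T_F(\delta)\le K_0/\kappa$, an absolute
constant.
\end{corr}

\begin{remark}
For Bernoulli arms the order $1/\delta$ in Proposition~\ref{prop:lc} is
also optimal. A Bernoulli observation with mean $p$ is the indicator that a
Normal observation with mean $\Phi^{-1}(p)$ is positive, so
Lemma~\ref{lem:lower} applies to the transformed prior.
\end{remark}

\subsection{Analyzing the Price of an Unknown Location and Scale}

Fix a regular $F$. Let $\mathcal F$ consist of the priors
$F_{m,s}(x)=F((x-m)/s)$ with $m\in\R$ and $s>0$, and note that
$L_{F_{m,s}}=L_F/s$. Write $\mu=a\one+R\omega$, where $a$ is the average of
the means, $R^2=\sum_i(\mu_i-a)^2$, and $\omega$ is a Euclidean unit vector
orthogonal to $\one=(1,\dots,1)$. The ties form a cone of dimension $n-1$
that is invariant under adding multiples of $\one$. So in these coordinates
\[
d\sigma=R^{n-3}\,da\,dR\,d\omega,
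\]
where $d\omega$ is a multiple of surface measure on the directions that are
ties. For $k\in\{-1,0,1\}$ define
\begin{equation}\label{eq:rho}
H_k(\omega)=\int_0^\infty\!\!\int_\R p_F(b\one+t\omega)\,t^{n-3+k}\,db\,dt,
\qquad
\rho_n(F)=\Bigg(\frac{\int\sqrt{H_1H_{-1}}\,d\omega}{\int H_0\,d\omega}
\Bigg)^{2}.
\end{equation}
Then $\int H_k\,d\omega=\int R^k\,d\nu_F$. This equals $L_F$ for $k=0$, and
it is finite for $k=\pm1$ because $\sqrt2R$ is a spread. The
Cauchy--Schwarz inequality gives $1<\rho_n(F)<\infty$.

\begin{prop}\label{prop:price}
Let $n\ge4$. Among all families of rules indexed by $\delta$, in which the
rule with index $\delta$ is $\delta$-correct for every member of
$\mathcal F$,
\[
\min\ \sup_{G\in\mathcal F}\ \limsup_{\delta\to0}\
\frac{\E_G[N]}{T_G(\delta)}=\rho_n(F).
\]
\end{prop}
\begin{proof}
\emph{Upper bound.} Let $d$ be a positive Lipschitz function on the sphere,
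and set $D=R\,d(\omega^\downarrow)$, where $\omega^\downarrow$ is $\omega$
sorted in decreasing order. A constant multiple of $D$ is a spread, and the
constant does not affect
\begin{equation}\label{eq:d}
\int D\,d\nu_F\int\frac{d\nu_F}{D}
=\int d(\omega^\downarrow)H_1\,d\omega
\int\frac{H_{-1}}{d(\omega^\downarrow)}\,d\omega .
\end{equation}
On ties $H_k(\omega)=H_k(\omega^\downarrow)$, and $H_1$ and $H_{-1}$ vanish
together. The function $d^*=\sqrt{H_{-1}/H_1}$, taken to be $1$ where they
vanish, makes the right side of \eqref{eq:d} equal to $\rho_n(F)L_F^2$.
Truncate $d^*$ to $[1/B,B]$ with $B$ large, and approximate the result
$d\omega$-almost everywhere by Lipschitz functions with the same bounds. By
dominated convergence, \eqref{eq:d} comes arbitrarily close to
$\rho_n(F)L_F^2$.

Use such a spread in the rule that gave \eqref{eq:product}. The right side
of \eqref{eq:err} is unchanged under $\mu\mapsto m\one+s\mu$. Hence, for
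small $\delta$, the rule is $\delta$-correct for all of $\mathcal F$ at
once. Under the same map the terms of \eqref{eq:cost} are multiplied by
$1$, $s^{-2}$ or $s^{-9/4}$, and the leading term by $s^{-2}$.

So for each integer $k\ge1$ there are a version of SVT and a $\delta_k>0$
such that, for $\delta\le\delta_k$, the rule is $\delta$-correct for all of
$\mathcal F$ and
\[
\delta\,\E_G[N]\le(\rho_n(F)+1/k)\,\kappa L_G^2
\qquad\text{for all } G=F_{m,s}\text{ with }1/k\le s\le k .
\]
We may take $\delta_k\downarrow0$. Use the $k$th version when
$\delta_{k+1}<\delta\le\delta_k$, and the rule for $\delta_1$ when
$\delta>\delta_1$. Lemma~\ref{lem:oracle} completes the upper bound.

\emph{Lower bound.} We average over large sets of locations and scales, as
in the Hunt--Stein theorem \cite{lr}. Suppose that a family attains a
finite value $\rho$. By Lemma~\ref{lem:oracle},
$\limsup\delta\,\E_G[N]\le\rho\kappa L_G^2$ for every $G\in\mathcal F$. Let
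$m$ be uniform on $[-M,M]$, let $\log s$ be independent and uniform on
$[0,\log S]$, and put $G=F_{m,s}$. Define
\[
u(\mu)=\E[p_G(\mu)],\qquad v(\mu)=\E[p_G(\mu)/L_G^2].
\]
Let $u_k$ and $v_k$ be the corresponding averages over $k$ independent
copies of $G$. These are finite mixtures, so
$\limsup\delta\int\E_\mu[N]v_k\,d\mu\le\rho\kappa$, and
Lemma~\ref{lem:lower} gives $\sqrt\rho\ge\int\sqrt{u_kv_k}\,d\sigma$. By
the strong law and Fubini's theorem, almost surely $u_k\to u$ and
$v_k\to v$ at $\sigma$-almost every point. Fatou's lemma now gives
$\sqrt\rho\ge\int\sqrt{uv}\,d\sigma$.

Let $H_k^B$ be the integral defining $H_k$, restricted to $|b|\le B$ and
$1/B\le t\le B$. At $\mu=a\one+R\omega$, substitute $b=(a-m)/s$ and $t=R/s$
in the definitions of $u$ and $v$. If $B\le R\le S/B$ and $|a|\le M-BS$,
the range of $(b,t)$ contains that rectangle, so
\[
u\ge\frac{R^{-(n-1)}H_1^B(\omega)}{2M\log S},\qquad
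v\ge\frac{R^{-(n-3)}H_{-1}^B(\omega)}{2ML_F^2\log S}.
\]
Integrating $\sqrt{uv}$ against $R^{n-3}\,da\,dR\,d\omega$ over these $a$
and $R$ yields, for $S>B^2$ and $M>BS$,
\[
\sqrt\rho\ge\Big(1-\frac{BS}{M}\Big)\Big(1-\frac{2\log B}{\log S}\Big)
\frac1{L_F}\int\sqrt{H_1^BH_{-1}^B}\,d\omega .
\]
Let $M$, then $S$, then $B$ tend to infinity. This gives
$\rho\ge\rho_n(F)$.
\end{proof}

\section{Numerical Values}\label{sec:num}

If $H_1H_{-1}/H_0^2$ does not depend on $\omega$, then by \eqref{eq:rho} it
equals $\rho_n(F)$. This happens for both of the prior shapes used in
\cite{arz}.

\begin{ex}
For the standard Gaussian prior, $p_F(b\one+t\omega)$ is proportional to
$e^{-nb^2/2}e^{-t^2/2}$. So $H_k$ is proportional to
$2^{k/2}\Gamma(\frac{n-2+k}2)$, and
\[
\rho_n=\frac{\Gamma(\frac{n-1}2)\,\Gamma(\frac{n-3}2)}
{\Gamma(\frac{n-2}2)^2}.
\]
Thus $\rho_4=\pi/2$, $\rho_5=4/\pi$, and $\rho_n=1+\frac1{2n}+O(n^{-2})$.
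\end{ex}

\begin{ex}
For the uniform $(0,1)$ prior, $\int p_F(b\one+t\omega)\,db=(1-tw)^+$,
where $w=\max_i\omega_i-\min_i\omega_i$. So
$H_k=w^{-(n-2+k)}/((n-2+k)(n-1+k))$, and
\[
\rho_n=\frac{(n-1)(n-2)}{n(n-3)}=1+\frac2{n(n-3)} .
\]
\end{ex}

Table~\ref{tab:rho} evaluates these formulas. Its first column comes from
Proposition~\ref{prop:no}(a).

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$n$ & 2, 3 & 4 & 5 & 10 & 20\\\hline
Gaussian prior & $\infty$ & 1.571 & 1.273 & 1.074 & 1.030\\
Uniform prior & $\infty$ & 1.500 & 1.200 & 1.029 & 1.006\\\hline
\end{tabular}
\vspace{.05in}
\caption{Factor in $\E[N]$ paid for an unknown location and scale, Normal
arms, $\delta\to0$.}\label{tab:rho}
\end{table}

\section{Conclusion}

A guarantee averaged over an unknown log-concave prior can be had at finite
mean cost exactly when there are at least four arms. The losing arms then
supply the calibration that earlier rules take from the prior. For ten
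Normal arms and a Gaussian prior, this costs asymptotically about seven
percent more observations.

The error guarantees hold at every $\delta$. The comparisons with
$T_F(\delta)$ are limits as $\delta\to0$ with $F$ and $n$ fixed, and we
have not tuned the lower-order terms of SVT for practical use. For
Bernoulli arms we have shown optimality only of the order in $\delta$, and
the exact price remains open.

\begin{thebibliography}{99}
\bibitem{arz} M.~Azizi, S.~Ross, and Z.~Zhang, ``Guaranteed
fixed-confidence best arm identification in multi-armed bandits: Simple
sequential elimination algorithms,'' arXiv:2106.06848, 2021.
\bibitem{bks} R.~E. Bechhofer, J.~Kiefer, and M.~Sobel, \emph{Sequential
Identification and Ranking Procedures}. University of Chicago Press, 1968.
\bibitem{jky} K.~Jang, J.~Komiyama, and K.~Yamazaki, ``Fixed confidence
best arm identification in the Bayesian setting,'' arXiv:2402.10429, 2024.
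\bibitem{hht} Y.~Huang, Y.~Hou, and V.~Y.~F. Tan, ``Bayesian
fixed-confidence best-arm identification with abstention,''
arXiv:2610.30384, 2026.
\bibitem{rp} A.~Russo and A.~Pacchiano, ``The shape of sample complexity in
Bayesian best-arm identification,'' arXiv:2612.24843, 2026.
\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination
and stopping conditions for the multi-armed bandit and reinforcement
learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.
\bibitem{gk} A.~Garivier and E.~Kaufmann, ``Optimal best arm identification
with fixed confidence,'' in \emph{Proc. COLT}, 2016.
\bibitem{brown} L.~D. Brown, ``Admissible estimators, recurrent diffusions,
and insoluble boundary value problems,'' \emph{Ann. Math. Statist.},
vol.~42, 1971.
\bibitem{stein} C.~Stein, ``Inadmissibility of the usual estimator for the
mean of a multivariate normal distribution,'' in \emph{Proc. Third Berkeley
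Symp.}, vol.~1, 1956.
\bibitem{stein45} C.~Stein, ``A two-sample test for a linear hypothesis
whose power is independent of the variance,'' \emph{Ann. Math. Statist.},
vol.~16, 1945.
\bibitem{bp} R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of
Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{bather} J.~A. Bather, ``Bayes procedures for deciding the sign of
a normal mean,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
\bibitem{by} P.~J. Bickel and J.~A. Yahav, ``On the Wiener process
approximation to Bayesian sequential testing problems,'' in \emph{Proc.
Sixth Berkeley Symp.}, vol.~1, 1972.
\bibitem{hht2} Y.~Huang, Y.~Hou, and V.~Y.~F. Tan, ``Bayesian best-arm
identification with abstention: A polynomial-to-exponential phase
transition,'' arXiv:2606.29203, 2026.
\bibitem{lr} E.~L. Lehmann and J.~P. Romano, \emph{Testing Statistical
Hypotheses}, 3rd~ed. Springer, 2005.
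\end{thebibliography}

\appendix[Proofs]

Both proofs use the following fact. Suppose that a process $B$, indexed by
the positive reals or by a grid in them, satisfies
\begin{equation}\label{eq:max}
\Prob\Big(\sup_{t\le s}|B_t|\ge x\Big)\le2e^{-x^2/(4s)}
\qquad\text{for all } s,x>0 .
\end{equation}
The probability that $|B_t|\ge t^{3/7}$ for some $t\in(s/2,s]$ is then at
most $2\exp(-s^{-1/7}/8)\le Ks$. Summing over $s,s/2,s/4,\dots$ gives, with
$K$ absolute,
\begin{equation}\label{eq:early}
\Prob\big(|B_t|\ge t^{3/7}\text{ for some }0<t\le s\big)\le Ks .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
Let $\theta=\Delta/\eps$. The game lasts at most $1+\eps^{-2}$ rounds,
which settles the case $\theta\le2$. So let $\theta>2$.

Give round $t$ the time $s=\eps^2t$, and write $\eps$ times the lead of the
better arm as $\theta s+B_s$. The game stops when
$|\theta s+B_s|\ge s^{3/7}$ or $s\ge1$. The centered difference of two
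observations has moment generating function at most $e^{z^2}$, so Doob's
inequality gives \eqref{eq:max}.

Let $s_0=(2/\theta)^{7/4}<1$, and let $s_1$ be the first grid time that is
at least $s_0$. A wrong stop before $s_1$ requires $B_s\le-s^{3/7}$ at some
$s<s_0$. By \eqref{eq:early} this has probability at most $Ks_0$. Next,
$s_1^{3/7}\le\theta s_1/2$, so
\[
\Prob\big(\theta s_1+B_{s_1}<s_1^{3/7}\big)
\le2e^{-\theta^2s_1/16}\le2e^{-\theta^{1/4}/16}\le K\theta^{-7/4}.
\]
Outside these two events the game ends correctly within $1+\eps^{-2}s_0$
rounds. Thus the error is at most $K\theta^{-7/4}$, and the mean number of
rounds is at most $1+K\eps^{-2}\theta^{-7/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The Kullback--Leibler divergence between the stopped processes under
$\theta$ and $-\theta$ is $\theta^2\E_\theta[\tau]/2$. For $0<\theta\le1$
and finite risk, Pinsker's inequality therefore gives
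\[
r(\theta)+r(-\theta)\ge1-\tfrac12\sqrt{\E_\theta[\tau]}+\E_\theta[\tau]
\ge\tfrac{15}{16}.
\]
Hence $V>0$.

Now take any test with $\tau\le M$ and risk $r$. Let $A\ge4$ and
$h=(4/A)^{7/4}\le1$. Form a new test as follows. Stop at the first
$t\in(0,h]$ with $|Z_t|\ge t^{3/7}$ and guess the sign of $Z_t$. (By the
law of the iterated logarithm, such times do not accumulate at $0$.) If
there is no such time, run the given test on $Z_{h+t}-Z_h$.

If $|\theta|<A$, the first part takes time at most $h$, and by
\eqref{eq:early} it makes a wrong guess with probability at most $Kh$. If
$|\theta|\ge A$, put $s=(4/|\theta|)^{7/4}\le h$, so that
$|\theta|s/2=2s^{3/7}$. Outside the event in \eqref{eq:early}, the first
part then stops correctly by time $s$. On that event, error plus time is at
most $M+2$. So the new risk $r'$ satisfies, with $K$ absolute,
\begin{equation}\label{eq:new}
r'(\theta)\le K(M+1)\max\{|\theta|,A\}^{-7/4}+r(\theta)\,I\{|\theta|<A\}.
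\end{equation}
Starting from an immediate guess, this produces a test whose risk is
integrable over $\R$. Hence $V<\infty$.

Next fix $\eta>0$ and put $M=(V+\eta)/\eta$. For any $A$ there is a test
with $\frac12\int_{-A}^Ar\le V+\eta$. By Markov's inequality, truncating it
at time $M$ adds at most $\eta$ to this quantity. As $M$ does not depend on
$A$, \eqref{eq:new} with a large $A$ gives a test with
\[
\tau\le M+1,\qquad \tfrac12\int_\R r'\le V+3\eta,\qquad
r'(\theta)\le K(1+|\theta|)^{-7/4},
\]
where $K$ now depends on $\eta$.

It remains to turn this test into a duel. Order the two arms by a fair
coin. The difference of their totals after $t$ rounds is distributed, as a
process, like $Z_{2t}$ with parameter $\pm\Delta$. Fill in the intermediate
times with independent Brownian bridges, whose law does not involve
$\Delta$, and apply the test to $\eps Z_{t/\eps^2}$. This uses at most
$2+\tau/\eps^2$ observations. Let $g_e(\theta)$ and $g_c(\theta)$ be the
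error probability and the mean time of the test, averaged over $\pm\theta$.
They are continuous for $\theta>0$ because $\tau$ is bounded. Finally
$\bar g_e+\bar g_c\le V+3\eta$, so $\bar g_e\bar g_c\le(V+3\eta)^2/4$, and
$\eta$ was arbitrary.
\end{proof}

\end{document}
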